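# Tracking recurrent epidemics from over-dispersed partial observations: a cube-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

The hidden state of a stochastic compartmental model can be recovered in the large population limit even when a fresh random fraction of cases is reported at each step. This is known on fixed time horizons, where the law of large numbers determines the state without help from the data. We ask what happens in a recurrent epidemic, whose timing drifts and must be read from the reports. For models with an attracting quasi-periodic cycle, population size $n$ and truncated Gaussian reporting probabilities, we prove that: 1) the LawPAL filter is asymptotically exact if and only if the horizon is $o(n)$; 2) a recursion which uses only the reports that imply a reporting probability above one keeps an error of order $n^{-1/3}$ for a superpolynomial time, with an Airy limit law; 3) the exact Bayes filter has mean squared phase error asymptotic to $c_*(D/\kappa n)^{2/3}$, where $D$ and $\kappa$ are explicit and $c_*$ is universal. The constant $c_*$ is the long-run filtering variance of a Brownian motion, given the side on which it passes each point of a planar Poisson process. The simple recursion is within a factor of three of this optimum in every such model.

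## 1 Introduction

Compartmental models describe an epidemic by counting the individuals in each of a few disease states. In a large population these counts follow a deterministic trajectory over any fixed period (Kurtz, 1970). If the disease returns in self-sustained waves, that description eventually fails. Chance advances or delays each wave slightly and nothing restores the schedule, so the phase diffuses (Giacomin et al., 2018; Bressloff and MacLaurin, 2020). Minas and Rand (2017) adapt the linear noise approximation to this effect.

Assumed density filters offer cheap inference for such models (Whiteley and Rimella, 2021; Whitehouse et al., 2023). Whitehouse (2025) extended them to incidence reported with independent random probabilities $q_t$, using Laplace approximations within Poisson Approximate Likelihoods (LawPAL). Theorem 1 of that paper shows that LawPAL recovers both the state and $q_t$ as $n\to\infty$. The horizon there is fixed, as it is in the theory of Whitehouse et al. (2023) and Pein et al. (2026). On a fixed horizon the deterministic forecast also recovers the state, and dividing the report by the forecast recovers $q_t$.

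Our question is whether asymptotically exact filtering survives once the forecast has gone out of phase, and if so, at what accuracy. It does survive, although LawPAL does not achieve it. The optimal rate is $n^{-1/3}$. It comes from the truncation of the Gaussian reporting law at $q=1$, a feature that the Laplace update does not use.

The closest statistical precedent is Bibinger et al. (2016), who estimate the volatility of a semimartingale observed in one-sided noise. They obtain a cube-root rate in a Poisson boundary model, and Airy functions enter their analysis through the Feynman–Kac formula. Poisson limits for densities with jumps are classical (Ibragimov and Has'minskii, 1981). Here the target is the current state, and we determine the asymptotic Bayes risk including its constant, as well as the limit law of a recursive filter. The limiting observations are also two-sided: rising incidence bounds the phase from below, and falling incidence bounds it from above.

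Section 2 specifies the model and Section 3 the two filters. Section 4 contains the three theorems and their proofs. Section 5 gives examples, and Section 6 discusses limitations.

## 2 Model

### 2.1 Notation

Let $\Delta$ be the simplex of probability vectors of length $m$. Derivatives on $\Delta$ are taken within its affine hull, and $\mathbf e_j$ is the $j$th unit vector. Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\langle\theta\rangle\in[-\frac12,\frac12)$ represent $\theta\in\mathbb T$. For a function $h$ on $\mathbb T$, $\int h$ is its mean. We write $\mathrm{Ai}$ for the Airy function and $\bar\Phi$ for the standard normal upper tail. Positive constants $c,C$ do not depend on $n$ or $t$, and $k\ll l$ means $k/l\to0$. Throughout,
$$N=n^{1/3},\qquad \epsilon=n^{-2/5},\qquad T_n=\lfloor\exp(n^{1/13})\rfloor .$$

### 2.2 Latent compartmental model and observations

We use the model of Whitehouse (2025) with a time-homogeneous, twice continuously differentiable transition matrix $\eta\mapsto K_\eta$. The counts start from $x_0\sim\mathrm{Mult}(n,\pi_0)$, and $X_t=x_t/n$. At step $t$, each individual in compartment $k$ moves independently according to the $k$th row of $K_{X_{t-1}}$. For a fixed pair $(i,j)$, let $z_t$ be the number who move from $i$ to $j$. Put
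$$F(\eta)=K_\eta^\top\eta,\qquad G(\eta)=\eta^{(i)}K^{(i,j)}_\eta,\qquad \Sigma(\eta)=\mathrm{diag}\,F(\eta)-K_\eta^\top\mathrm{diag}(\eta)K_\eta .$$
Given the past, $X_t$ has mean $F(X_{t-1})$ and covariance $\Sigma(X_{t-1})/n$, and $z_t$ has mean $nG(X_{t-1})$.

The observations are $y_t\sim\mathrm{Bin}(z_t,q_t)$. The $q_t$ are i.i.d. and independent of the latent process. Their density $f$ is that of $\mathcal N(\mu,\sigma^2)$ conditioned on $[0,1]$, with $\mu\in(0,1)$. All parameters are known. We write $\mathcal F_t$ for the $\sigma$-field generated by all variables up to time $t$.

### 2.3 Recurrent dynamics

**Assumption 1.** There are a $C^2$ curve $\nu:\mathbb T\to\operatorname{int}\Delta$, a neighbourhood $U$ of it with $F(U)\subset U$, a $C^2$ map $\Theta:U\to\mathbb T$ and an irrational $\omega$ such that, with $d(\eta)=|\eta-\nu(\Theta(\eta))|$,
$$\Theta(\nu(\theta))=\theta,\qquad \Theta(F(\eta))=\Theta(\eta)+\omega,\qquad d(F^k(\eta))\le Ce^{-ck}d(\eta)$$
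for all $\theta\in\mathbb T$, $\eta\in U$ and $k\ge0$. Moreover $\pi_0=\nu(0)$, the incidence profile $g=G\circ\nu$ is positive and non-constant, and the constant $D$ in (1) is positive.

Assumption 1 is in force from now on. It says that $\nu$ is an attracting cycle with asymptotic phase $\Theta$, and it implies $F(\nu(\theta))=\nu(\theta+\omega)$. Let $a=g'/g$. Evaluating derivatives of $\Theta$ at $\nu(\theta+\omega)$ and $\Sigma$ at $\nu(\theta)$, define
$$D=\int\nabla\Theta^\top\Sigma\,\nabla\Theta,\qquad b_0=\frac12\int\mathrm{tr}(\Sigma\,\nabla^2\Theta),\qquad \kappa=\frac{f(1)}2\int|a| . \tag{1}$$
Since $\int a=0$, we have $f(1)\int a_+=f(1)\int a_-=\kappa>0$.

The phase of the epidemic is $\theta_t=\Theta(X_t)$, where $\Theta=0$ off $U$. Its accumulated deviation from schedule is
$$W_t=\langle\theta_0\rangle+\sum_{s=1}^t\langle\theta_s-\theta_{s-1}-\omega\rangle,$$
so that $\theta_t=t\omega+W_t$ modulo $1$.

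## 3 Approximate filtering

### 3.1 The LawPAL recursion

LawPAL starts from $\bar\lambda_0=n\pi_0$. Write $\bar\lambda_t=nM_tY_t$ with $M_t>0$ and $Y_t\in\Delta$. The predicted incidence is $\Lambda_t=nM_{t-1}G(Y_{t-1})$, and $\bar q_t$ is the larger root of
$$q^2+(\Lambda_t\sigma^2-\mu)q-y_t\sigma^2=0 .$$
This is the quadratic derived by Whitehouse (2025); the root printed there has a sign misprint under the radical. The update replaces $\Lambda_t$ by $y_t+(1-\bar q_t)\Lambda_t$. With $\chi(q)=q(q-\mu)/\sigma^2$, the quadratic says that $y_t-\bar q_t\Lambda_t=\chi(\bar q_t)$. Hence
$$\bar\lambda_t=nM_{t-1}F(Y_{t-1})+\chi(\bar q_t)\mathbf e_j,\qquad 0\le\bar q_t\le\max(\mu,y_t/\Lambda_t). \tag{2}$$
When $\Lambda_t$ is of order $n$, an observation therefore moves the estimate by only a bounded number of individuals.

### 3.2 The exceedance filter

Given a phase estimate $\hat\theta_{t-1}$, the implied reporting probability is $\hat q_t=y_t/(ng(\hat\theta_{t-1}))$. A value above one means that more cases were reported than were thought to exist. We then shift the phase just enough, to first order, to remove the contradiction. Otherwise we ignore the report.

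**Algorithm 1 (exceedance filter).** Set $\hat\theta_0=0$. For $t\ge1$:

1. Set $\hat q_t=y_t/(ng(\hat\theta_{t-1}))$ and $a_t=a(\hat\theta_{t-1})$.
2. Call $t$ *active* if $|a_t|\ge1/\log n$. Set $J_t=(\hat q_t-1)_+/a_t$ if $t$ is active, and $J_t=0$ otherwise.
3. Set $\hat\theta_t=\hat\theta_{t-1}+J_t+\omega$.
4. Estimate $X_t$ by $\nu(\hat\theta_t)$ and $q_t$ by $\min(\hat q_t,1)$.

The algorithm uses neither $\mu$ nor $\sigma^2$.

## 4 Asymptotic filtering theory

### 4.1 Phase diffusion

We begin with the latent process. The first lemma is a discrete-time form of standard phase reduction.

**Lemma 1.** There are events $\Omega_n$ with $\mathbb P(\Omega_n^c)\le C\exp(-cn^{1/5})$ for which the following hold.

(a) On $\Omega_n$, uniformly in $t\le T_n$, we have $W_t-W_{t-1}=O(\epsilon)$ and
$$X_t=\nu(\theta_t)+O(\epsilon),\quad z_t/n=g(\theta_{t-1})+O(\epsilon),\quad y_t/n=q_tg(\theta_{t-1})+O(\epsilon).$$

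(b) Let $h$ be continuous and $k=k(n)\to\infty$. On $\Omega_n$, the average of $h(\theta_t)$ over any $k$ consecutive times in $[0,T_n]$ is $\int h+o(1)$, uniformly.

(c) The process $r\mapsto\sqrt{n/k}\,(W_{\lfloor kr\rfloor}-W_0)$ converges weakly to $\sqrt D\,\mathsf B_r$ if $1\ll k\ll n$, and to $b_0r+\sqrt D\,\mathsf B_r$ if $k=n$. Here $\mathsf B$ is a standard Brownian motion.

(d) Fix $L$. For any interval in $[0,T_n]$ of length at most $LN$, the probability that $\Omega_n$ occurs and $NW$ oscillates by more than $x$ on the interval is at most $Ce^{-cx^2}$.

The same holds if the chain starts from deterministic states with $d(X_0)=O(\epsilon)$.

*Proof.* First, for small $\delta$, any sequence in $\Delta$ satisfies
$$d(\eta_0)\le\delta,\quad|\eta_s-F(\eta_{s-1})|\le\delta\ \ (s\le t)\quad\Longrightarrow\quad \eta_t\in U,\ \ d(\eta_t)\le C\delta. \tag{3}$$
Indeed, choose $k$ such that $F^k$ at least halves $d$. Since $F$ is Lipschitz, $|\eta_{s+l}-F^l(\eta_s)|\le C\delta$ for $l\le k$. Thus $d(\eta_{s+k})\le d(\eta_s)/2+C\delta$, and (3) follows by induction.

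Let $\xi_0=X_0-\mathbb EX_0$ and $\xi_t=X_t-F(X_{t-1})$. Let $\Omega_n$ be the event that $|\xi_t|$, $|z_t/n-G(X_{t-1})|$ and $|y_t-q_tz_t|/n$ are at most $\epsilon$ for all $t\le T_n$. Hoeffding's inequality and a union bound give the probability estimate, and (3) gives (a).

By Weyl's equidistribution theorem, $k^{-1}\sum_{l<k}h(\theta+l\omega)\to\int h$ uniformly in $\theta$. On a block of fixed length, $\theta_t$ follows the rotation up to $O(\epsilon)$. Splitting into long blocks of fixed length proves (b).

On $\Omega_n$, Taylor expansion at $F(X_{t-1})$ gives
$$W_t-W_{t-1}=\nabla\Theta^\top\xi_t+\tfrac12\xi_t^\top\nabla^2\Theta\,\xi_t+o(|\xi_t|^2).$$
Set the derivatives to zero when $X_{t-1}$ is outside a small fixed neighbourhood of the cycle. The linear terms are then martingale differences, conditionally sub-Gaussian with variance proxy $C/n$. By (a) and (b), their conditional variances average to $(D+o(1))/n$. The quadratic terms have conditional means averaging to $(b_0+o(1))/n$ and conditional variances $O(n^{-2})$. Also $\mathbb E|\xi_t|^2\le C/n$. The martingale functional central limit theorem now gives (c).

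Over $LN$ steps the nonlinear terms total $O(N\epsilon^2)=o(1/N)$ on $\Omega_n$. So (d) follows from the exponential maximal inequality for the linear terms. ∎

### 4.2 LawPAL loses the phase

Define $\bar W_t$ from $\Theta(Y_t)$ as $W_t$ was defined from $\theta_t$. The phase error of LawPAL is $\psi_t=\bar W_t-W_t$. Put
$$\bar\chi(r)=\mathbb E\chi(rq_1),\qquad \varrho(\theta)=\nabla\Theta(\nu(\theta+\omega))^\top\big(\mathbf e_j-\nu(\theta+\omega)\big),$$
$$b_1(M,\psi)=\int_0^1\bar\chi\Big(\frac{g(\theta)}{Mg(\theta+\psi)}\Big)d\theta,\qquad b_2(M,\psi)=\int_0^1\frac{\varrho(\theta+\psi)}{M}\,\bar\chi\Big(\frac{g(\theta)}{Mg(\theta+\psi)}\Big)d\theta .$$

**Theorem 1.**

(a) The process $(M_{\lfloor n\tau\rfloor},\psi_{\lfloor n\tau\rfloor})_{\tau\ge0}$ converges weakly to the solution, started at $(1,0)$, of
$$dM=b_1(M,\psi)\,d\tau,\qquad d\psi=\big(b_2(M,\psi)-b_0\big)d\tau+\sqrt D\,d\mathsf B. \tag{4}$$

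(b) If $1\ll t\ll n$, then $\sqrt{n/t}\,\psi_t\Rightarrow\mathcal N(0,D)$. The forecast $\nu(t\omega)$, which uses no data, has the same limiting phase error.

(c) $\max_{t\le T}|\bar\lambda_t/n-X_t|\to0$ in probability if and only if $T=o(n)$.

These statements remain true, with $b_1=0$, if $\bar\lambda_t$ is rescaled to have total $n$ after each step.

*Proof.* The function $\bar\chi(r)$ is negative for small $r>0$ and positive for large $r$. So there are $0<m_-<1<m_+$ with $b_1>0$ for $M\le m_-$ and $b_1<0$ for $M\ge m_+$. Stop the filter when $M_t$ leaves $(m_-/2,2m_+)$. By (2),
$$M_t=M_{t-1}+\frac{\chi(\bar q_t)}n,\qquad Y_t=F(Y_{t-1})+\frac{\chi(\bar q_t)}{nM_t}\big(\mathbf e_j-F(Y_{t-1})\big).$$
While $Y_{t-1}$ is near the cycle, $\Lambda_t\ge cn$, so $\bar q_t$ is bounded. Induction using (3) then gives $d(Y_t)=O(1/n)$ up to the stopping time. In particular the intensities $\bar\lambda_t$ stay positive.

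On $\Omega_n$ we have $\bar q_t=y_t/\Lambda_t+O(1/n)=q_tr_t+O(\epsilon)$, where
$$r_t=\frac{g(\theta_{t-1})}{M_{t-1}\,g(\theta_{t-1}+\psi_{t-1})}.$$
Therefore, uniformly,
$$n(M_t-M_{t-1})=\chi(q_tr_t)+o(1),\qquad n(\bar W_t-\bar W_{t-1})=\frac{\varrho(\theta_{t-1}+\psi_{t-1})}{M_{t-1}}\chi(q_tr_t)+o(1).$$
The right-hand sides are bounded. With Lemma 1(c), this makes $(M,\bar W,W)$ tight on the time scale $n$, with continuous limits.

Replacing $\chi(q_tr_t)$ by its conditional mean $\bar\chi(r_t)$ changes the accumulated increments by martingales of size $O_{\mathbb P}(n^{-1/2})$. On blocks of fixed length $(M,\psi)$ changes by $o(1)$, so the argument for Lemma 1(b) averages out $\theta_{t-1}$. Every limit thus solves (4) up to the stopping time. The drift is bounded and Lipschitz in this region, so the solution is unique. It keeps $M$ in $[m_-,m_+]$, so the stopping has no effect in the limit. This proves (a).

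Part (b) follows from Lemma 1(c), because $W_0=O_{\mathbb P}(n^{-1/2})$ and $\bar W_t=O(t/n)=o(\sqrt{t/n})$.

If $T=o(n)$, then $M_t\to1$ and $\psi_t\to0$ in probability, uniformly in $t\le T$. Both $X_t$ and $Y_t$ are within $o(1)$ of the cycle, so the error vanishes. Conversely, suppose $T\ge\tau n$ along a subsequence, with $\tau>0$. A vanishing error would force $\langle\psi_{\lfloor n\tau\rfloor}\rangle\to0$. But the limit in (a) has a density by Girsanov's theorem. This proves (c).

For the rescaled filter the same proof applies with $M\equiv1$. ∎

**Remark.** Integration by parts gives $\bar\chi(1)=1-f(1)$. If $f(1)<1$, capping $\bar q_t$ at one does not rescue LawPAL either. Suppose its error stayed below $\delta$ until time $\tau n$. The uncapped root would be $q_t+O(\delta)+o(1)$, and capping only increases the correction $y_t-\bar q_t\Lambda_t$. Hence $M_{\lfloor\tau n\rfloor}-1\ge\tau(1-f(1)-O(\delta))-o_{\mathbb P}(1)$. For small $\delta$ this contradicts $|M_{\lfloor\tau n\rfloor}-1|\le\sqrt m\,\delta$.

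### 4.3 The Airy law of the exceedance filter

Let $\hat W_t=\sum_{s\le t}J_s$, and let $E_t=N(W_t-\hat W_t)$ be the scaled error. For active $t$ put $u_t=E_{t-1}-N(\hat q_t-1)/a_t$. Algorithm 1 gives exactly
$$E_t=\phi_t(E_{t-1})+N(W_t-W_{t-1}),\qquad \phi_t(x)=\begin{cases}\min(x,u_t)&t\text{ active},\ a_t>0,\\ \max(x,u_t)&t\text{ active},\ a_t<0,\\ x&t\text{ inactive}.\end{cases} \tag{5}$$

Suppose that $\Omega_n$ occurs and $|E_{t-1}|\le n^{1/12}$. Since $(E_{t-1}/N)^2\le\epsilon$, Lemma 1(a) gives
$$\hat q_t=q_t(1+a_tE_{t-1}/N)+O(\epsilon). \tag{6}$$
Let $\alpha_t=a(\theta_{t-1})$, so that $\alpha_t=a_t+O(n^{-1/4})$. For large $n$, inactive times have $|\alpha_t|\le2/\log n$, and active times have $\alpha_t/a_t=1+o(1)$. Since $N\epsilon\log n\to0$, substituting (6) shows that at active times
$$u_t=(1+o(1))\,u_t^\circ+o(1),\qquad u_t^\circ=N(1-q_t)/\alpha_t. \tag{7}$$
The error terms have deterministic bounds, uniform in $t\le T_n$. The variables $u^\circ_t$, taken to be infinite when $\alpha_t=0$, do not involve the filter. They are independent given the latent process.

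**Lemma 2.** There are events $\Omega_n'\subset\Omega_n$, of probability at least $1-C\exp(-cn^{1/12})$, on which $|E_t|\le n^{1/12}$ for all $t\le T_n$. Moreover $\mathbb P(\Omega_n',\,|E_t|>x)\le Ce^{-cx}$ for all $t\le T_n$ and $x>0$.

*Proof.* Let $t_*$ be the first time that $|E_t|>n^{1/12}$. We show that, for $1\le x\le n^{1/12}$ and $t\le T_n$,
$$\mathbb P(\Omega_n,\ t_*\ge t,\ |E_t|>x)\le Ce^{-cx}. \tag{8}$$
Work on $\Omega_n\cap\{t_*\ge t\}$, where (7) holds up to time $t$. By Lemma 1(d), we may assume that $NW$ oscillates by at most $x/2$ during the last $\lfloor N\rfloor$ steps.

Suppose $t\ge N$, and fix $0<\alpha_*<\max a$. By Lemma 1(b), at least $cN$ of these steps $s$ have $\alpha_s>\alpha_*$. Given the latent process, each of them independently has $u_s^\circ\le x/4$ with probability at least $cx/N$. So, outside an event of probability $e^{-cx}$, one of them has $\phi_s(E_{s-1})\le x/2$.

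By (5) and (7), a later correction can raise the error only to a level at most $o(1)$. Hence $E_t\le x$. If $t<N$, use $E_0=o(1)$ in place of the step $s$. The lower tail is symmetric, and (8) follows.

Take $\Omega_n'=\Omega_n\cap\{t_*>T_n\}$. Summing (8) over $t\le T_n$ with $x=n^{1/12}$ bounds the probability of its complement. ∎

**Lemma 3.** Fix $L$, and let $t_0+\lfloor LN\rfloor\le T_n$. Define
$$w_n(r)=N(W_{t_0+\lfloor rN\rfloor}-W_{t_0}),\qquad \Xi_n=\Big\{\Big(\frac{s-t_0}N,u_s\Big): s\text{ active},\ 0<s-t_0\le LN\Big\}.$$
Then $(w_n,\Xi_n)$ converges weakly to a Brownian motion of variance rate $D$ and an independent Poisson process of intensity $\kappa$ on $[0,L]\times\mathbb R$. The pair is asymptotically independent of $\mathcal F_{t_0}$. With probability tending to one, $u_s$ and $a_s$ have the same sign at every point of $\Xi_n$.

*Proof.* The conditional law of $w_n$ given $\mathcal F_{t_0}$ converges by the Markov property and Lemma 1(c). Now condition also on the whole latent process. For $0\le b<b'$,
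$$N\,\mathbb P\big(u_s^\circ\in(b,b']\big)=f(1)(\alpha_s)_+(b'-b)+o(1),$$
and likewise on the negative half-line with $(\alpha_s)_-$. By Lemma 1(b) and (1), the mean measure of the independent points $((s-t_0)/N,u_s^\circ)$ tends to $\kappa$ times Lebesgue measure. The Poisson limit theorem for rare events applies.

Times with $|\alpha_s|\le2/\log n$ contribute $O(1/\log n)$ expected points to a bounded set. Thus Lemma 2 and (7) transfer the limit to $\Xi_n$. The claim about signs follows from (7), since the limit has no point on the axis. ∎

**Theorem 2.** Let $n^{1/3}\ll t\le T_n$. Then $(\kappa n/D)^{1/3}\langle\theta_t-\hat\theta_t\rangle$ converges, in law and with all moments, to a symmetric variable $\mathcal E$ with
$$\mathbb P(|\mathcal E|>x)=\frac{\mathrm{Ai}(2^{1/3}x)}{\mathrm{Ai}(0)},\qquad \mathbb E\mathcal E^2=c_A:=\frac{6^{1/3}\Gamma(2/3)}{\Gamma(1/3)}=0.918\ldots$$
The estimates of $X_t$ and $q_t$ have mean squared errors $O(n^{-2/3})$, uniformly in $t\le T_n$.

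*Proof.* We follow the event $\{E_t>x\}$ backwards in time, in the manner of Siegmund (1976). Fix $x>0$ and put $R_s=x-N(W_t-W_s)$. By (5), $E_s>R_s$ if and only if $\phi_s(E_{s-1})>R_{s-1}$. There are three cases.

- If $s$ is active, $a_s>0$ and $u_s\le R_{s-1}$, the inequality is false.
- If $s$ is active, $a_s<0$ and $u_s>R_{s-1}$, it is true.
- Otherwise it is equivalent to $E_{s-1}>R_{s-1}$.

Apply Lemma 3 to the window of $\lfloor LN\rfloor$ steps ending at $t$. With probability tending to one, the first two cases occur exactly when $u_s$ lies between $0$ and $R_{s-1}$. The latest such point decides the event, which holds precisely when $R$ is negative there.

In reversed time the limit of $R$ is a Brownian motion $\mathsf R$ of variance rate $D$, started at $x$. The first Poisson point between $0$ and $\mathsf R$ arrives at an almost surely finite time $S$ with hazard $\kappa|\mathsf R_r|$. Almost surely no point lies on the boundary of this region. Hence
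$$\limsup_n\big|\mathbb P(E_t>x)-\mathbb P(\mathsf R_S<0)\big|\le\mathbb P(S>L),$$
and we let $L\to\infty$.

Let $H$ be the time at which $\mathsf R$ hits zero. By symmetry and the strong Markov property,
$$\mathbb P(\mathsf R_S<0)=\tfrac12\mathbb P(S>H)=\tfrac12\,\mathbb E\exp\Big(-\kappa\int_0^H\mathsf R_r\,dr\Big).$$
The function $h(x)=\mathrm{Ai}((2\kappa/D)^{1/3}x)$ is bounded on $[0,\infty)$ and solves $\frac D2h''=\kappa xh$. By optional stopping, the last expectation is $h(x)/h(0)$. The lower tail is treated identically.

Lemma 2 gives convergence of moments, since the circular error is bounded off $\Omega_n'$. The value of $c_A$ follows from $\int_0^\infty x\,\mathrm{Ai}(x)\,dx=-\mathrm{Ai}'(0)$. The last claim follows from Lemmas 1(a) and 2, together with (6) and $\epsilon\ll1/N$. ∎

The law of $|\mathcal E|$ is known as the stationary size distribution for diffusion with fragmentation (Ferkinghoff-Borg et al., 2003).

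### 4.4 A limiting filtering problem

Let $w$ be a Brownian motion of variance rate $D$ on $[0,L]$. Take an independent Poisson process of intensity $\kappa$ on $[0,L]\times\mathbb R$. Label a point $(r,h)$ with $+$ if $h\le w_r$, and with $-$ otherwise. Call the labelled process $\Pi_L$. For $w_0=0$, define
$$V(L)=\mathbb E\,\mathrm{Var}(w_L\mid\Pi_L).$$

**Lemma 4.**

(a) As $L\to\infty$, $V(L)$ increases to $c_*(D/\kappa)^{2/3}$, where $c_*$ is a finite absolute constant and
$$c_*\ge3^{1/3}\Gamma(2/3)\bar\Phi(1)=0.309\ldots$$

(b) If $w_0$ is random and square integrable, $\mathbb E\,\mathrm{Var}(w_L\mid\Pi_L)$ has the same limit.

*Proof.* (a) Revealing an initial part of the path leaves a copy of the problem on a shorter interval, so $V$ is non-decreasing. For $L\ge1$, let $\hat w$ be the height of the highest $+$ point with time in $[L-1,L]$. Then $|\hat w-w_L|$ is at most the oscillation of $w$ on that interval plus an exponential variable of rate $\kappa$. Thus, for every $L\geq1$ and every initial law,
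$$\mathbb E(\hat w-w_L)^4\le C. \tag{9}$$
So the limit is finite. Brownian scaling gives its dependence on $D$ and $\kappa$.

For the lower bound take $D=\kappa=1$. We use a path version of the argument of Ziv and Zakai (1969). Let $x>0$ satisfy $l:=4x^2/3\le L$, and put $k(r)=2x\big((r-L+l)_+/l\big)^2$. Then
$$k(L)=2x,\qquad \int_0^Lk(r)\,dr=8x^3/9,\qquad\int_0^Lk'(r)^2dr=4 .$$
By the Cameron–Martin formula, two Brownian motions can be coupled so that $w'=w+k$ with probability $2\bar\Phi(1)$. Use the same Poisson points for both. With conditional probability $e^{-8x^3/9}$ no point lies between the paths, and all labels coincide.

On this event, any estimator either exceeds $w_L$ by at least $x$ or falls short of $w'_L$ by more than $x$. The two errors have the same law, so
$$\mathbb P(|\text{error}|\ge x)\ge2\bar\Phi(1)e^{-8x^3/9}.$$
Integrating against $2x\,dx$ and letting $L\to\infty$ gives the bound.

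(b) Given the unlabelled points, the labelling is a function of the path. It takes countably many values, because paths are bounded. Hence, given $(\Pi_L,w_0)$, the path is a Brownian motion conditioned on agreeing with the labels, an event whose probability is almost surely positive. Let $P_z$ be the resulting law of $w_L$ when $w_0=z$. We claim that, whatever the labels,
$$\|P_z-P_{z'}\|_{TV}\le\frac{|z-z'|}{\sqrt{2\pi DL}} \tag{10}$$
whenever both laws are defined.

Keep finitely many points $(r_l,h_l)$, and replace the indicator of each constraint by a logistic function $\varsigma_l(w_{r_l})$. The reweighted path laws converge in total variation as the logistic functions steepen and then all points are restored. So it suffices to prove (10) for them.

Under a reweighted law, $w$ is a diffusion with drift $D\,\partial_x\log\mathcal H(r,x)$, where
$$\mathcal H(r,x)=\mathbb E\Big[\prod_{r_l>r}\varsigma_l(w_{r_l})\ \Big|\ w_r=x\Big].$$
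The drift is bounded and Lipschitz in $x$, since the first two derivatives of each $\log\varsigma_l$ are bounded. It is non-increasing in $x$, since marginals of log-concave functions are log-concave (Prékopa, 1973).

Drive the solutions from $z>z'$ by $\mathsf B$ and $-\mathsf B$ until they meet, and let them coincide afterwards. Before meeting, their gap is at most $z-z'+2\sqrt D\,\mathsf B_r$. The reflection principle gives (10).

Now let $w_0'$ be a conditionally independent copy of $w_0$ given $\Pi_L$. Draw $(\zeta,\zeta')$ from a maximal coupling of $P_{w_0}$ and $P_{w_0'}$. Both $(\zeta,\Pi_L)$ and $(\zeta',\Pi_L)$ have the law of $(w_L,\Pi_L)$. So $\mathbb E(\zeta-\zeta')^4\le C$ by (9), while $\mathbb P(\zeta\ne\zeta')=O(L^{-1/2})$ by (10).

Translation invariance gives $\mathbb E\,\mathrm{Var}(w_L\mid\Pi_L,w_0)=V(L)$. Therefore
$$\mathbb E\,\mathrm{Var}(w_L\mid\Pi_L)-V(L)=\tfrac12\mathbb E\big(\mathbb E[\zeta-\zeta'\mid\Pi_L,w_0,w_0']^2\big)\le\tfrac12\mathbb E(\zeta-\zeta')^2,$$
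which is $O(L^{-1/4})$ by the Cauchy–Schwarz inequality. ∎

### 4.5 The exact filter

**Theorem 3.** Let $n^{1/3}\ll t\le T_n$. Then, with the infimum over all functions of $y_{1:t}$,
$$\inf_{\tilde\theta}\ \mathbb E\langle\tilde\theta-\theta_t\rangle^2\ \sim\ c_*\Big(\frac D{\kappa n}\Big)^{2/3}.$$
The risk of Algorithm 1 divided by this optimum tends to $c_A/c_*\in[1,3)$. Moreover $\mathbb E|X_t-\mathbb E[X_t\mid y_{1:t}]|^2$ is of exact order $n^{-2/3}$.

*Proof.* Fix $L$, and let $k=\lfloor LN\rfloor$ and $t_0=t-k$.

**Upper bound.** For active $s\in(t_0,t]$, give the label $\operatorname{sgn}a_s$ to the point $((s-t_0)/N,h_s)$, where
$$h_s=N(\hat W_{s-1}-\hat W_{t_0})+N(\hat q_s-1)/a_s=E_{t_0}+N(W_{s-1}-W_{t_0})-u_s .$$
By the first expression, this labelled process $\Pi^n$ is a function of the data. By the second expression, Lemma 3 and Theorem 2,
$$\big(\Pi^n,\ N(W_t-\hat W_{t_0})\big)\Rightarrow(\Pi_L,w_L),\qquad w_0\sim(D/\kappa)^{1/3}\mathcal E .$$
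Here we used that $(r,u)\mapsto(r,w_r-u)$ preserves Lebesgue measure.

For a bounded continuous function $\Psi$ of labelled configurations, take $\tilde\theta=t\omega+\hat W_{t_0}+\Psi(\Pi^n)/N$. Lemmas 1(d) and 2 give uniform integrability, so $N^2$ times its risk tends to $\mathbb E(\Psi(\Pi_L)-w_L)^2$. Such functions are dense in $L^2$. Optimising over $\Psi$ and letting $L\to\infty$, Lemma 4(b) gives the upper bound.

**Lower bound, step 1: restarting.** Reveal $\mathcal F_{t_0}$ to the estimator. By the Markov property and Lemma 1(a), it suffices to start the chain from arbitrary deterministic states with $d(X_0)=O(\epsilon)$, and to prove
$$\liminf_n N^2\,\mathbb E\langle\tilde\theta(y_{1:k})-\theta_k\rangle^2\ge V(L) \tag{11}$$
for all estimators. We do this through a reference measure, following the approach of Goggin (1994).

Put $w_n(r)=N(W_{\lfloor rN\rfloor}-W_0)$. Let $g_s^0$ and $a_s^0$ be the values of $g$ and $a$ at the deterministic phase $\theta_0+(s-1)\omega$. Fix $B>0$ and let $\delta_n=n^{-1/20}$. Let $A_n$ be the event, determined by the latent process, that $\sup_{r\le L}|w_n(r)|\le B$ and
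$$\Big|N\Big(\frac{z_s}{ng^0_s}-1\Big)-a_s^0\,w_n\Big(\frac{s-1}N\Big)\Big|\le\delta_n\qquad(s\le k). \tag{12}$$
Since $N\epsilon\ll\delta_n$, on $\Omega_n$ the first condition implies the second for large $n$. Hence $(w_n,1_{A_n})\Rightarrow(w,1_A)$, where $w_0=0$ and $A=\{\sup|w|\le B\}$.

**Step 2: the likelihood.** Let $p_z$ be the law of $y_s$ given $z_s=z$. Since $f$ is Lipschitz on $[0,1]$,
$$p_z(y)=\frac{\mathbb Ef\big(\mathrm{Beta}(y+1,z-y+1)\big)}{z+1}=\frac{f(y/z)+O(z^{-1/2})}{z+1},\qquad0\le y\le z. \tag{13}$$
Define the deterministic quantities
$$\bar z_s=\big\lceil ng_s^0\big(1+(B|a^0_s|+\delta_n)/N\big)\big\rceil,\qquad Q_n=\bigotimes_{s\le k}p_{\bar z_s}.$$
On $A_n$ we have $0\le\bar z_s-z_s\le Cn/N$. Since $f$ is bounded below, (13) shows that the ratio of $p_{z_s}$ to $p_{\bar z_s}$ conditioned on $[0,z_s]$ is uniformly $1+O(1/N)$. Their squared Hellinger distance is thus $O(N^{-2})$.

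Sum this over the $k=O(N)$ times. On $A_n$, the conditional law of $y_{1:k}$ given the latent process is within $O(N^{-1/2})$ in total variation of $Q_n(\,\cdot\mid y\le z)$. Here $y\le z$ means that $y_s\le z_s$ for all $s\le k$. Also, by (12) and (13),
$$-\log Q_n(y\le z)=\frac{f(1)}N\sum_{s\le k}\Big(B|a_s^0|-a_s^0\,w_n\Big(\frac{s-1}N\Big)\Big)+o(1).$$
On $A_n$ this is bounded and equals $2\kappa BL+o_{\mathbb P}(1)$. That follows from Weyl's theorem, because $\int a=0$ and $w_n$ is tight with continuous limits. The normalising constant therefore carries no information in the limit.

Clipping $N\langle\tilde\theta-\theta_0-k\omega\rangle$ to $[-B,B]$ does not increase the loss on $A_n$ for large $n$, and it makes the scaled loss bounded. By Fubini's theorem,
$$N^2\mathbb E\langle\tilde\theta-\theta_k\rangle^2\ge e^{2\kappa BL}\int\inf_{|b|\le B}\mathbb E\big[1_{A_n}1_{\{y\le z\}}(b-w_n(L))^2\big]\,Q_n(dy)-o(1). \tag{14}$$
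The inner expectation is over the latent process, with $y$ held fixed.

**Step 3: the limit.** Put $v_s=N(y_s/(ng^0_s)-1)$. Record the point $(s/N,v_s,a^0_s)$ whenever $v_s\ge-B|a_s^0|-\delta_n$. At all other times, $y_s\le z_s$ holds automatically on $A_n$.

By (13) and Weyl's theorem, under $Q_n$ the recorded points converge to a finite Poisson process with intensity
$$f(1)\,1_{\{|v|\le B|\alpha|\}}\,dr\,dv\,\mathcal L(d\alpha),$$
where $\mathcal L$ is the law of $a(\theta)$ for uniform $\theta$. Map $(r,v,\alpha)$ to $(r,v/\alpha)$ with label $\operatorname{sgn}\alpha$. By (1), the image $\Pi^\circ$ consists of two independent Poisson processes of intensity $\kappa$ on the box $[0,L]\times[-B,B]$, one for each label.

By (12), the constraint $y_s\le z_s$ becomes $v\le\alpha w_r$ in the limit. This says that $w$ agrees with the label. Suppose a deterministic sequence of recorded configurations converges to one whose points all have $r>0$ and $\alpha\ne0$, as the Poisson limit almost surely does. Since each $w_r$ has a density, the inner expectation in (14) then converges, uniformly in $|b|\le B$. By the extended continuous mapping theorem, the right side of (14) tends to
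$$\mathbb E\inf_{|b|\le B}\mathbb E\big[1_A\,e^{2\kappa BL}\,1_{\{w\text{ agrees with }\Pi^\circ\}}\,(b-w_L)^2\ \big|\ \Pi^\circ\big], \tag{15}$$
with $w$ independent of $\Pi^\circ$.

For $w\in A$, agreement forbids $+$ points above the path and $-$ points below it. These regions have total area $2BL$. So $e^{2\kappa BL}1_{\{w\text{ agrees}\}}$ is the conditional density, given $w$, of the restriction of $\Pi_L$ to the box with respect to the law of $\Pi^\circ$. Consequently (15) is at least
$$\mathbb E\inf_{b\in\mathbb R}\mathbb E[1_A(b-w_L)^2\mid\Pi_L]=\mathbb E\big[\mathbb P(A\mid\Pi_L)\,\mathrm{Var}(w_L\mid\Pi_L,A)\big].$$
Letting $B\to\infty$, Fatou's lemma gives (11). Letting $L\to\infty$ completes the lower bound.

**Remaining claims.** The limit $c_A/c_*$ follows from Theorem 2. It is at least one by optimality, and less than $0.919/0.309<3$ by Lemma 4(a).

Theorem 2 also gives the upper bound for the state. For the lower bound, given an estimate $\tilde X$, let $\nu(\tilde\theta)$ be a nearest point to it on the cycle. Since $\nu$ has a Lipschitz inverse, $|\langle\tilde\theta-\theta_t\rangle|\le C|\tilde X-X_t|+O(\epsilon)$ on $\Omega_n$. As $\epsilon\ll1/N$, the lower bound for the phase transfers to the state. ∎

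The exact filtering variance of the counts $x_t$ thus has expectation of order $n^{4/3}$. A Poisson law with mean of order $n$ has variance of order $n$. So any Poisson assumed density filter understates the uncertainty in this regime, even if it is correctly centred.

## 5 Examples

### 5.1 An explicit model

Take $m=3$ and polar coordinates $(r,\theta)$ about the centre of $\Delta$, with the angle measured in turns. Fix a small $r_0>0$ and an irrational $\omega$. Let $F$ be a smooth self-map of $\Delta$ which equals $(r,\theta)\mapsto((r+r_0)/2,\theta+\omega)$ near the circle $r=r_0$. Let every row of $K_\eta$ be $F(\eta)^\top$.

Then $\Theta$ is the angle. The profile $g(\theta)=\nu^{(i)}(\theta)\nu^{(j)}(\theta+\omega)$ is a positive trigonometric polynomial of degree two. The matrix $\Sigma$ is a non-degenerate multinomial covariance, so $D>0$. Assumption 1 holds.

### 5.2 Waning immunity

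Consider the cyclic model $S\to I\to R_1\to\dots\to R_k\to S$, with new infections observed. With time step $h$, the exit probability is $1-e^{-h\beta\eta^{(I)}}$ from $S$, and $1-e^{-h\gamma_l}$ from each other compartment $l$. The limiting differential equation can have periodic orbits once $k\ge3$ (Hethcote et al., 1981). Suppose it has an exponentially stable interior orbit, of period $P$.

For small $h$, the map $F$ then has an attracting invariant curve of any prescribed finite smoothness (Beyn, 1987; Eirola, 1988), with a correspondingly smooth stable fibration (Fenichel, 1977). Its rotation number is continuous in $h$ and asymptotic to $h/P$, so it is badly approximable for uncountably many $h$. For such rotation numbers, a sufficiently smooth circle diffeomorphism is $C^2$ conjugate to the rotation (Yoccoz, 1984). This supplies $\nu$ and $\Theta$.

Every exit probability lies in $(0,1)$ on the curve, so $\Sigma$ is non-degenerate along $\Delta$ and $D>0$. Constant incidence would force all compartments to be constant, so $g$ is non-constant. Assumption 1 therefore holds for these step sizes.

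### 5.3 The size of the constants

If incidence has one peak per cycle, (1) reduces to
$$\kappa=f(1)\log\frac{\text{peak incidence}}{\text{trough incidence}} .$$
Beyond $D$, the optimal accuracy then depends only on this ratio and on the density of $q_t$ at complete reporting. The simulation values $(\mu,\sigma^2)=(0.5,0.1)$ of Whitehouse (2025) give $f(1)\approx0.41$. The posterior means $(0.62,0.21)$ reported there for Swiss Covid-19 data give $f(1)\approx0.87$.

## 6 Discussion and limitations

Over-dispersed reports carry enough information to track a recurrent epidemic long after its deterministic forecast has failed. To first order, that information lies in the occasional days of almost complete reporting. LawPAL falls behind the optimal rate as soon as $t\gg n^{1/3}$, and it loses asymptotic exactness at times of order $n$.

Theorems 2 and 3 use only that $f$ is positive and Lipschitz on $[0,1]$. They do rely on known transmission parameters and on the constraint $y_t\le z_t$. False positives or reporting backlogs would mislead Algorithm 1. If $f$ vanishes smoothly at one, we expect the slower rate $n^{-1/4}$, but we have not proved this.

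Assumption 1 excludes cycles locked to a seasonal forcing, where the phase is restored, and it excludes chaotic dynamics. The exponent in $T_n$ has not been optimised, and we have not assessed finite-population performance by simulation. Finally, $c_*$ is characterised by Lemma 4 and lies between $0.309$ and $0.919$, but we know no closed form for it.
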